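# Harmonic Bounds for Fair ε-Nets: Tight Worst-Case Accuracy under Prescribed Quotas in VC Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair $\varepsilon$-net hits every heavy range while taking a prescribed share of its points from each group. Zhou, Zhao, Cai and Zhang showed that target-stratified sampling gives such nets of size $O(\frac{d\Gamma}{\varepsilon}\log\frac{\Gamma}{\varepsilon})$ in VC dimension $d$, where $\Gamma$ is the largest factor by which a group is undersampled. They also proved a lower bound of $\Omega(\Gamma/\varepsilon)$.

We determine the worst-case accuracy for every choice of group proportions and positive integer quotas. Weight each selected point by the fraction of the data that it represents, and sort the weights as $w_1\ge w_2\ge\cdots$. For $d\ge2$, the smallest $\varepsilon$ that can be guaranteed over all range spaces of VC dimension at most $d$ is, within absolute constant factors,
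$$H_d=\sum_i w_i\min\{1,d/i\}.$$
Target-stratified sampling attains this bound, and our lower bound applies to every set that meets the quotas. The leading constant tends to $1$ when $d\to\infty$ and the first $d$ terms are a vanishing part of the sum. In particular, the worst-case size for a given $\Gamma$ is $(1+o(1))\frac{d\Gamma}{\varepsilon}\ln\frac1\varepsilon$ as $d\to\infty$ and $\varepsilon\to0$. The main tool is a construction that adds up the errors of arbitrarily many scales in VC dimension two.

## I. Introduction

A small subset of a table can stand in for the whole table when range queries need only approximate answers. An $\varepsilon$-net is such a subset: it contains a record from every range that holds at least an $\varepsilon$ fraction of the data. In VC dimension $d$, a random sample of size $O(\frac d\varepsilon\log\frac1\varepsilon)$ is likely to be an $\varepsilon$-net [3]. For $d\ge2$, this order is the best possible in the worst case [4].

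When records belong to groups, the composition of the summary matters too. Dehghankar, Sintos and Asudeh [2] introduced fair $\varepsilon$-nets, in which a group forming a fraction $\mu_c$ of the data must form a fraction $\tau_c$ of the net. The case $\tau=\mu$ is demographic parity (DP), and the general case is custom-ratio (CR) fairness.

Zhou et al. [1] proposed to fill the quota of each group by sampling inside that group. With $\Gamma=\max_c\mu_c/\tau_c$ and failure probability $\varphi$, they proved that $O(\frac\Gamma\varepsilon(d\log\frac\Gamma\varepsilon+\log\frac1\varphi))$ points suffice. They also showed that $\Omega(\Gamma/\varepsilon)$ points can be necessary.

These bounds differ by a factor $d\log(\Gamma/\varepsilon)$, and both describe the target by its worst group alone. Moreover, the sampling rule never looks at the ranges. An algorithm that does could use the quota of one group to hit exactly those ranges that the other groups missed. This leads to the following question.

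> For given group proportions and quotas, how accurate can a fair summary be, and can any method give a better guarantee than target-stratified sampling?

### A. Contributions

Suppose that group $c$ has a positive integer quota $\lambda_c$. Each of its selected points represents a fraction $\mu_c/\lambda_c$ of the data. Let $w_1\ge w_2\ge\cdots$ list these fractions, one for each selected point, and put $H_d=\sum_iw_i\min\{1,d/i\}$.

- **A lower bound for every target.** For all proportions, all quotas and all $d\ge2$, we construct a range space of VC dimension at most $d$ in which every set meeting the quotas misses a range of relative size $\Omega(H_d)$ (Theorem III.2).

- **A matching guarantee.** With constant probability, target-stratified sampling misses only ranges of relative size $O(H_d)$ (Theorem III.1). For $d\ge2$ it is therefore worst-case optimal, within a constant factor, for each target separately.

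- **The leading constant.** For each $\eta>0$ and all sufficiently large $d$, both bounds become $(1\pm\eta)H_d$, up to an additive $O_\eta(w_1+\dots+w_d)$ (Theorems III.1 and III.3).

- **The dependence on $\Gamma$.** The term $\log\Gamma$ in [1] can be removed, while the factor $d\log(1/\varepsilon)$ is necessary for $d\ge2$ (Corollary III.2).

Table I.1 compares these results with [1]. The lower bounds concern general range spaces of bounded VC dimension. We do not claim them for a particular geometric family.

**Table I.1.** Comparison with [1].

| Setting | Previous bound | Our bound |
|---|---|---|
| Accuracy for given quotas | in terms of $\Gamma$ only | $\Theta(H_d)$ for $d\ge2$ |
| CR size, sampling | $O(\frac\Gamma\varepsilon(d\log\frac\Gamma\varepsilon+\log\frac1\varphi))$ | $\frac\Gamma\varepsilon((1+\eta)d\ln\frac1\varepsilon+O_\eta(d+\ln\frac1\varphi))$ |
| CR size, lower bound ($d\ge2$, small $\varepsilon$) | $\Omega(\frac\Gamma\varepsilon)$ | $\Omega(\frac{d\Gamma}\varepsilon\log\frac1\varepsilon)$ |
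| CR size, lower bound (large $d$, small $\varepsilon$) | $\Omega(\frac\Gamma\varepsilon)$ | $(1-\eta)\frac{d\Gamma}\varepsilon\ln\frac1\varepsilon$ |

### B. Related Work

Komlós, Pach and Woeginger [4] showed that, for fixed $d\ge2$ and $\varepsilon\to0$, the worst-case size of an $\varepsilon$-net is between $d-2+\frac2{d+2}-o(1)$ and $d+o(1)$ times $\frac1\varepsilon\ln\frac1\varepsilon$. Geometric examples of this order were given by Pach and Tardos [5] and, for lines in the plane, by Hoshen and Samotij [6]. Kupavskii and Zhivotovskiy [7] proved bounds that sum over ranges of different sizes. These works have a single budget for the whole net. In our problem each group has its own budget, and one range collects mass from many groups.

The numbers $w_i$ are the normalized design weights of survey sampling [8]. Mismatch between sampling and target distributions is also studied in learning theory [9], [10]. There the object is the risk of a predictor trained on random data, whereas our lower bounds allow the points to be chosen with full knowledge of the ranges.

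The closest works are [1] and [4]. Placing the example of [4] inside one undersampled group already gives the last two rows of Table I.1. It does not give the bound for a general target: even on the best union of groups, it can lose a factor proportional to the number of groups (Remark III.2).

We borrow several techniques. The enlarged ghost sample, and the union bound over candidate nets in a random set system, follow [4]. Placing independent random structures on the lines of a finite geometry is familiar from Ramsey theory [11]. Replacing a random object by a short list of samples is the idea behind Newman's theorem [12]. The new ingredient is the way in which the scales are joined.

### C. Organization

Section II fixes the notation. Section III-A analyzes the sampling rule, and Section III-B reduces the lower bounds to a layered problem. Sections III-C and III-D give the two constructions. Section III-E derives the consequences for DP and CR fairness, and Section IV concludes.

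## II. Preliminaries

We write $[k]=\{1,\dots,k\}$. A *range space* $(X,\mathcal R)$ consists of a finite set $X$ and a family $\mathcal R\subseteq2^X$. The *traces* on $Y\subseteq X$ are the sets $R\cap Y$ with $R\in\mathcal R$. The set $Y$ is *shattered* if all its subsets are traces, and the *VC dimension* is the largest size of a shattered set.

**Definition II.1 (Design and instance).** A *design* $(\mu,\tau,\lambda)$ consists of positive rational probability vectors $\mu,\tau$ on $[k]$ and an integer $\lambda$ for which all quotas $\lambda_c=\tau_c\lambda$ are positive integers. An *instance* of the design is a range space with a partition $X=X_1\cup\dots\cup X_k$ into color classes such that $|X_c|=\mu_c|X|\ge\lambda_c$. A set $S$ is *fair* if $|S\cap X_c|=\tau_c|S|$ for all $c$.

These are the feasibility conventions of [1].

**Definition II.2 (Error).** For $S\subseteq X$, let
$$\operatorname{err}(S)=\max\{|R|/|X|:\ R\in\mathcal R,\ R\cap S=\emptyset\},$$
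with $\max\emptyset=0$. Thus $S$ is an $\varepsilon$-net exactly when $\operatorname{err}(S)<\varepsilon$. For a given design, $\varepsilon_d^*$ is the supremum, over its instances of VC dimension at most $d$, of the least error of a fair set of size $\lambda$.

**Definition II.3 (Weights).** Number the colors so that $\mu_c/\lambda_c$ is nonincreasing. Assign the first $\lambda_1$ of the *slots* $1,\dots,\lambda$ to color $1$, the next $\lambda_2$ to color $2$, and so on. A slot $i$ of color $c$ has weight $w_i=\mu_c/\lambda_c$, and $w_i=0$ for $i>\lambda$. Put
$$W(s)=\sum_{i\le s}w_i,\qquad H_d=\sum_iw_i\min\{1,d/i\}.$$

Then $W(\lambda)=1$, $w_1=\Gamma/\lambda$ and $W(d)\le H_d$. Let $h(s)=\sum_{i\le s}\min\{1,d/i\}$. We have $h(s)=s$ for $s\le d$, and
$$d\ln(s/d)\le h(s)\le d+d\ln(s/d)\qquad(s\ge d).\tag{II.1}$$

For any function $F$ with $F(0)=0$, summation by parts gives
$$\sum_iw_i\bigl(F(i)-F(i-1)\bigr)=\sum_s(w_s-w_{s+1})F(s).\tag{II.2}$$
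The coefficients on the right are nonnegative. The common value is $H_d$ for $F=h$, and it is $W(a)$ for $F(s)=\min\{s,a\}$ with $a$ a positive integer.

We use two standard results. By the Sauer–Shelah lemma [13], a range space of VC dimension at most $d$ has at most $(es/d)^d$ traces on any set of at most $s$ points, where $s\ge d$. By Hoeffding's inequality [14], the average of $N$ independent variables in $[0,t]$ falls more than $1$ below its mean with probability at most $\exp(-2N/t^2)$.

## III. Harmonic Bounds for Fair ε-Nets

### A. Target-Stratified Sampling

The rule of [1] draws, independently for each slot, a uniform point of that slot's color. Repeated points are then replaced by unused points of the same color. The output is a fair set of size $\lambda$ that contains every drawn point.

We analyze all prefixes of the slots at once. The bound for one prefix is the ghost-sample argument of [4], applied to points that need not be identically distributed.

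**Lemma III.1 (One prefix).** Let $(X,\mathcal R)$ have VC dimension at most $d$, where $s\ge d\ge1$. Let $y_1,y_2,\dots$ be at most $s$ independent random points of $X$. For every integer $r\ge2$ and every $u\ge2r^2$, the probability that some range $R$ with $\sum_i\Pr[y_i\in R]\ge u$ contains no $y_i$ is at most
$$2(ers/d)^d\exp\bigl(-(1-1/r)^2u\bigr).$$

*Proof.* For each $i$, draw $r-1$ independent ghost points with the distribution of $y_i$. Suppose that a range as in the statement exists, and fix one. Its number of ghost points has mean at least $(r-1)u\ge2r^2$, and variance at most its mean. By Chebyshev's inequality, this number is at least $(1-1/r)(r-1)u$ with probability at least $1/2$. It therefore suffices to bound, and then double, the probability that some range contains that many ghost points and no $y_i$.

Generate the same experiment by drawing $r$ points for each $i$ and then choosing one of them uniformly to be $y_i$. Condition on the drawn points. A trace containing $z_i$ of the $r$ points for index $i$ avoids all chosen points with probability
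$$\prod_i(1-z_i/r)\le\exp\Bigl(-\sum_iz_i/r\Bigr).$$
Only traces with $\sum_iz_i\ge(1-1/r)(r-1)u$ matter, and there are at most $(ers/d)^d$ traces. A union bound finishes the proof. ∎

**Theorem III.1 (Sampling guarantee).** For every $\eta\in(0,1]$ there is a constant $K$ with the following property. For every design, every $d\ge1$, every instance of VC dimension at most $d$ and every $\varphi\in(0,1)$, target-stratified sampling returns, with probability at least $1-\varphi$, a set $S$ with
$$\operatorname{err}(S)\le(1+\eta)H_d+K\,W\bigl(d+\lceil\ln(1/\varphi)\rceil\bigr).$$

*Proof.* Put $a=d+\lceil\ln(1/\varphi)\rceil$. Let $\rho_i(R)$ be the probability that the point of slot $i$ lies in $R$, and let $E_s(R)=\sum_{i\le s}\rho_i(R)$. By the definition of the weights and (II.2),
$$\frac{|R|}{|X|}=\sum_iw_i\rho_i(R)=\sum_s(w_s-w_{s+1})E_s(R).\tag{III.1}$$

Choose $r$ with $(1-1/r)^{-2}\le1+\eta/2$. For each $j\ge0$, apply Lemma III.1 to the first $\min\{\lambda,2^jd\}$ slots, with $s=2^jd$ and
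$$u_j=(1+\eta/2)\Bigl(d\ln(er2^j)+\ln\frac{2(j+2)^2}\varphi\Bigr)+2r^2.$$
The $j$th application fails with probability at most $\varphi/(j+2)^2$. So all applications succeed with probability at least $1-\varphi$, and we assume that they do.

Since $\ln(j+2)=o(j)$, there is a constant $K=K(\eta)\ge1$ such that $u_j\le(1+\eta)d\ln2^{j-1}+Ka$ for all $j$. Let $R$ be disjoint from $S$. Given $s\in[\lambda]$, take the least $j\ge0$ with $s\le2^jd$. Then $E_s(R)<u_j$, and $d\ln2^{j-1}\le h(s)$ by (II.1). Also $E_s(R)\le s$. Hence
$$E_s(R)\le(1+\eta)h(s)+K\min\{s,a\}.$$
Substituting this into (III.1) proves the theorem. ∎

### B. From Quotas to Layers

The first $d$ terms of $H_d$ have a simple lower bound.

**Lemma III.2 (The largest weights).** Every design has an instance of VC dimension at most $d$ in which every fair set of size $\lambda$ has error at least $W(d)/2$.

*Proof.* Choose $|X|$ so that each $X_c$ splits into $2\lambda_c$ equal cells. Let the ranges be the unions of at most $d$ cells. A shattered set lies in one range and has at most one point per cell, so it has at most $d$ points.

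A fair set of size $\lambda$ misses at least $\lambda_c$ cells of $X_c$. We can therefore assign to each slot $i\le\min\{d,\lambda\}$ its own missed cell, of relative size $w_i/2$. The union of these cells is a range. ∎

For the remaining terms, we merge consecutive colors into layers of rapidly growing quota. Fix $\gamma>1$ and $T\ge2$ with $T^{\gamma-1}\ge2$. Call the partial sums $\lambda_1+\dots+\lambda_c$ *boundaries*. Note that $w_s>w_{s+1}$ only when $s$ is a boundary.

Let $n_0=0$, and let $n_1$ be the least boundary that is at least $Td$. For $j\ge1$, let $n_{j+1}$ be the least boundary with $n_{j+1}/d\ge(n_j/d)^\gamma$. The sequence stops at $n_J$ when no such boundary exists; possibly $J=0$. Put $x_0=0$ and, for $j\in[J]$,
$$x_j=\ln(n_j/d),\qquad\Delta_j=x_j-x_{j-1},\qquad b_j=n_j-n_{j-1}.$$
Since $n_j\ge2n_{j-1}$, we have
$$x_j\ge\ln T,\qquad x_j\ge\gamma x_{j-1},\qquad\tfrac12de^{x_j}\le b_j\le de^{x_j}.\tag{III.2}$$

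**Definition III.1 (Evasive system).** Consider a range space on a disjoint union of layers $A_1,\dots,A_J$, whose elements we call *atoms*. It is *$\theta$-evasive* if the following holds. For every set $Z$ with $|Z\cap A_j|\le b_j$ for all $j$, there is a random range $R$, always disjoint from $Z$, such that
$$\frac{\mathbb E|R\cap A_j|}{|A_j|}\ge\theta\,\frac{d\Delta_j}{b_j}\qquad\text{for all }j\in[J].$$

**Lemma III.3 (Reduction to layers).** If there is a $\theta$-evasive system of VC dimension at most $d$, then the design has an instance of VC dimension at most $d$ in which every fair set $S$ of size $\lambda$ satisfies
$$\operatorname{err}(S)\ge\frac\theta\gamma\bigl(H_d-(1+\ln T)W(d)\bigr).$$

*Proof.* The slots in $(n_{j-1},n_j]$ make up whole colors. These colors have total quota $b_j$ and total proportion at least $b_jw_{n_j}$. Choose $|X|$ large and sufficiently divisible, and split their union into $|A_j|$ equal cells, one for each atom. Replace each range of the system by the union of the cells of its atoms. This does not increase the VC dimension.

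Let $Z$ be the set of atoms whose cells meet $S$. Then $|Z\cap A_j|\le b_j$. Taking the expected relative size of the random range in Definition III.1 gives
$$\operatorname{err}(S)\ge\theta d\sum_jw_{n_j}\Delta_j=\theta\sum_s(w_s-w_{s+1})\,d\,x(s),$$
where $x(s)=x_j$ for the largest $j$ with $n_j\le s$.

Let $s$ be a boundary. If $s<Td$, then $h(s)\le(1+\ln T)\min\{s,d\}$. Otherwise, the choice of the $n_j$ gives $\ln(s/d)<\gamma x(s)$, so $h(s)\le d+\gamma d\,x(s)$. In both cases,
$$\gamma d\,x(s)\ge h(s)-(1+\ln T)\min\{s,d\}.$$
The lemma now follows from (II.2). ∎

### C. A Lower Bound for Every $d\ge2$

There are two obvious ways to join hard instances on different layers, and neither works. If a range chooses its parts in the layers independently, then the VC dimensions add up. If each partial range continues in a private part of the next layer, then the net can spend its quota on the few parts that belong to partial ranges it has not yet hit.

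We instead give each range a *key*, which grows by one symbol per layer. The key alone decides which part of the next layer is used. A random key therefore leads to a uniformly random part, whatever the net has done so far. At the same time, the key and a single atom identify the whole range up to that atom's layer, which keeps the VC dimension small.

Below, a *line* is a set $\{(z,\sigma z+b):z\in\mathbb F_p\}\subseteq\mathbb F_p^2$, and $\sigma$ is its *slope*.

**Lemma III.4 (Blocks in a plane).** Let $U$ be a nonempty finite set, let $t\ge2$ be an integer, and let $p\ge32t4^t|U|$ be a power of two. On each line one can choose disjoint $t$-element *blocks*, covering at most a quarter of the line, and give each block an *owner* in $U$, so that the following holds. For every $u\in U$ and every $Z\subseteq\mathbb F_p^2$ with $|Z|\le p^2/4$, at least $p/2$ slopes have a line carrying a block that is owned by $u$ and disjoint from $Z$.

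*Proof.* Put $B=8\cdot4^t$. Order each line independently and uniformly at random. Cut its first $|U|Bt\le p/4$ points into blocks, and give $B$ blocks to each owner.

Fix $u$, $Z$ and a set of $p/2$ slopes. The lines of one slope partition the plane, so at least $p/2$ of them contain at most $p/2$ points of $Z$. This gives at least $p^2/4$ lines in total. On these lines, expose the blocks of $u$ one point at a time. Each point avoids $Z$ with conditional probability at least $(p/2-p/4)/p=1/4$. Hence all these blocks meet $Z$ with probability at most
$$(1-4^{-t})^{Bp^2/4}\le e^{-2p^2}.$$
There are at most $|U|2^{p^2}2^p<e^{2p^2}$ choices of $u$, $Z$ and the slopes. So some outcome has the required property. ∎

**Theorem III.2 (Lower bound for every design).** There is an absolute constant $c_0>0$ such that, for every $d\ge2$, every design has an instance of VC dimension at most $d$ in which every fair set of size $\lambda$ has error at least $c_0H_d$.

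*Proof.* Form the layers with $\gamma=10$ and a sufficiently large absolute constant $T$. We first build a system of VC dimension at most two.

We define inductively a set $V_j$ of keys and a set $U_j$ of *histories*. Each history $u\in U_j$ has a key $\operatorname{key}(u)\in V_j$ and a set of atoms $R(u)$. At level $0$ there is one key and one history $u$, with $R(u)=\emptyset$.

For $j\ge1$, put $t_j=\lfloor x_j/10\rfloor$. Let $p_j$ be the least power of two with
$$N_j:=|V_{j-1}|\,p_j^2\ge24e^{x_j}.$$
Layer $j$ is $V_{j-1}\times\mathbb F_{p_j}^2$, so it has one plane for each key in $V_{j-1}$. Apply Lemma III.4 with $U=U_{j-1}$, $t=t_j$ and $p=p_j$. Put $V_j=V_{j-1}\times\mathbb F_{p_j}$.

A history in $U_j$ is a triple $(u,\sigma,e)$, where $u\in U_{j-1}$, $\sigma\in\mathbb F_{p_j}$, and $e$ is either empty or a block owned by $u$ on a line of slope $\sigma$. Set
$$\operatorname{key}(u,\sigma,e)=(\operatorname{key}(u),\sigma),\qquad R(u,\sigma,e)=R(u)\cup(\{\operatorname{key}(u)\}\times e).$$
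The ranges are the sets $R(u)$ with $u\in U_J$.

**Claim 1.** Lemma III.4 applies at every level, $N_j<96e^{x_j}$, and $|U_j|\le p_j^3$.

*Proof of Claim 1.* Put $N_0=1$. By induction and (III.2),
$$|V_{j-1}|\le N_{j-1}\le96e^{0.1x_j},\qquad|U_{j-1}|\le N_{j-1}^{3/2}\le96^{3/2}e^{0.15x_j}.$$
Hence $p_j\ge\frac12e^{0.45x_j}$, whereas $32t_j4^{t_j}|U_{j-1}|=O(x_je^{0.29x_j})$. So the lemma applies when $T$ is large. The minimality of $p_j$ gives $N_j<96e^{x_j}$. There are at most $p_j^3/4$ blocks, so $|U_j|\le p_j^3/4+|U_{j-1}|p_j\le p_j^3$.

**Claim 2.** This system has VC dimension at most two.

*Proof of Claim 2.* Consider a range with successive histories $u_i=(u_{i-1},\sigma_i,e_i)$. Take two distinct atoms of the range, $(v,z)$ in layer $j$ and $(v',z')$ in layer $j'\ge j$.

These two atoms determine $\sigma_j$. If $j'=j$, it is the slope of the line through $z$ and $z'$. If $j'>j$, it is a coordinate of $v'$. There is one line of slope $\sigma_j$ through $z$, and only one block on that line contains $z$. This block is $e_j$, and its owner is $u_{j-1}$. So the two atoms determine $u_j$, and hence the part of the range in layers $1,\dots,j$.

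Now order any three atoms by layer. All ranges containing the last two agree on the first, so the three are not shattered.

Take $D=\lfloor d/2\rfloor\ge d/3$ disjoint copies of this system, and let a range be a union of one range from each copy. By Claim 2, the VC dimension is at most $2D\le d$. Let $A_j$ be the union of the copies of layer $j$. Then $|A_j|=DN_j\ge8b_j$.

**Claim 3.** The resulting system is $2^{-14}$-evasive.

*Proof of Claim 3.* Let $|Z\cap A_j|\le b_j$ for all $j$. Choose slopes $\sigma_1,\dots,\sigma_J$ independently and uniformly. In each copy, extend the current history $u_{j-1}$ with slope $\sigma_j$. Use a block whose atoms avoid $Z$ if there is one, breaking ties by a fixed rule, and use the empty set otherwise. The resulting range $R$ avoids $Z$.

The plane used in layer $j$ has key $(\sigma_1,\dots,\sigma_{j-1})$, which is uniform in $V_{j-1}$. The set $Z$ has density at most $1/8$ in $A_j$. So for a uniformly chosen copy, with probability at least $1/2$, it has density at most $1/4$ in the plane used.

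Condition on such a copy and on $\sigma_1,\dots,\sigma_{j-1}$. This fixes $u_{j-1}$. By Lemma III.4, a block is found with probability at least $1/2$. Therefore
$$\frac{\mathbb E|R\cap A_j|}{|A_j|}\ge\frac{t_j}{4N_j}\ge\frac{x_j/20}{384e^{x_j}}\ge2^{-14}\frac{d\Delta_j}{b_j},$$
where the last step uses (III.2). This proves Claim 3.

If $(1+\ln T)W(d)\le H_d/2$, then Lemma III.3 gives error at least $2^{-14}H_d/20$. Otherwise, Lemma III.2 gives error at least $H_d/(4(1+\ln T))$. ∎

### D. The Leading Constant

The preceding construction spends two units of VC dimension on each copy and loses further constant factors in each layer. For large $d$ we avoid these losses. We use almost $d$ trees, each of VC dimension one, and let them share a single key. Identifying this key costs only $O(\log d)$ additional dimensions.

**Theorem III.3 (Sharp lower bound).** For every $\eta>0$ there is a constant $K$ such that, for every $d\ge K$, every design has an instance of VC dimension at most $d$ in which every fair set of size $\lambda$ has error at least
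$$(1-\eta)H_d-K\,W(d).$$

*Proof.* Put $\delta=\min\{\eta/13,1/100\}$, and form the layers with $\gamma=1+\delta$. We take $T$ and $d$ sufficiently large in terms of $\delta$ alone. All estimates are uniform in $j$, because (III.2) gives
$$x_j\ge\Delta_j\ge\tfrac\delta2x_j\ge\tfrac\delta2\ln T.$$
Let $D=\lfloor(1-\delta)d\rfloor\ge(1-2\delta)d$.

*Keys.* Put $Q_j=\lceil e^{2x_j}\rceil$ and $V_j=[Q_1]\times\dots\times[Q_j]$. Write $v|_i$ for the first $i$ coordinates of a key $v$. We have
$$\ln|V_j|\le3\sum_{i\le j}x_i\le\frac6\delta\sum_{i\le j}\Delta_i=\frac{6x_j}\delta.$$
Let $j^-$ be the largest $i\ge0$ with $x_i\le\delta^2x_j/6$. Then $|V_{j^-}|\le e^{\delta x_j}$. Also $j-G\le j^-<j$, where $G=\lceil\ln(6/\delta^2)/\ln(1+\delta)\rceil$.

*Atoms.* Put
$$A_j=[D]\times V_{j^-}\times[M_j],\qquad M_j=\left\lceil\frac{b_j}{\delta D|V_{j^-}|}\right\rceil.$$
We call the first coordinate of an atom its *copy*. By (III.2),
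$$e^{(1-\delta)x_j}\le M_j\le\frac{3e^{x_j}}\delta,\qquad\frac{b_j}\delta\le|A_j|\le(1+\delta)\frac{b_j}\delta.\tag{III.3}$$

*The tree.* Put $B_j=\lceil e^{(1-3\delta)\Delta_j}\rceil$ and $t_j=\lceil2\Delta_j/\delta\rceil$. Let $U_0$ consist of a root. The *nodes* and the *positions* of level $j$ are, respectively,
$$U_j=U_{j-1}\times[B_j]\times\{0,\dots,t_j\},\qquad P_j=U_{j-1}\times[B_j]\times[t_j].$$
The node $(u,i,\ell)$ is a child of $u$. Its *path* is the path of $u$ followed by the positions $(u,i,1),\dots,(u,i,\ell)$. The path of the root is empty. A position determines everything that precedes it on any path through it.

For large $T$ we have $B_j(t_j+1)\le e^{(1-2\delta)\Delta_j}$. Hence $|P_j|\le|U_j|\le e^{(1-2\delta)x_j}$, and
$$\xi_j:=|P_j|/M_j\le e^{-\delta x_j}.$$

*Ranges.* For each $j$, each $g\in[D]$ and each $v\in V_j$, independently choose a uniform injection $f_{g,v}:P_j\to[M_j]$. In copy $g$, the key $v$ *places* the position $\pi\in P_j$ at the atom $(g,v|_{j^-},f_{g,v}(\pi))$. The *support* of $v$ is the set of all atoms of $A_j$ obtained in this way.

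A range is specified by one key $v\in V_J$ and one node of $U_J$ for each copy. It consists of the atoms at which the positions on these $D$ paths are placed, where level $j$ is placed by $v|_j$.

**Claim 1.** Let $m=\lceil7/\delta^2\rceil$. With probability at least $1-e^{-x_j}$, no $m$ atoms of $A_j$ lie together in the supports of $d$ different keys of $V_j$.

*Proof of Claim 1.* A fixed set of $m$ atoms lies in the support of a fixed key with probability at most $\xi_j^m$. These events are independent for different keys. We have $|V_j|\xi_j^m\le e^{-x_j}$ and $|A_j|\le de^{2x_j}$. For large $d$, the failure probability is therefore at most
$$|A_j|^m\bigl(|V_j|\xi_j^m\bigr)^d\le d^me^{(2m-d)x_j}\le e^{-x_j}.$$

The next claim says that paths can be extended away from any given set. Consider a key $v\in V_{j-1}$, nodes $u_1,\dots,u_D\in U_{j-1}$ and sets $Z_1,\dots,Z_D\subseteq[M_j]$. Put $\beta_g=|Z_g|/M_j$, and let $\beta$ be the average of the $\beta_g$. For $\sigma\in[Q_j]$, let $\ell(g,\sigma)$ be the largest $\ell\in\{0,\dots,t_j\}$ for which some $i\in[B_j]$ satisfies
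$$f_{g,(v,\sigma)}(u_g,i,s)\notin Z_g\qquad\text{for }s=1,\dots,\ell.$$
Put $\Lambda_j=(1-8\delta)\Delta_j/\delta$.

**Claim 2.** With probability at least $1-e^{-x_j}$, all choices of $v$, $(u_g)$ and $(Z_g)$ satisfy
$$\frac1{DQ_j}\sum_{g,\sigma}\ell(g,\sigma)\ge\Lambda_j\Bigl(2-\frac\beta\delta\Bigr)-3.$$

*Proof of Claim 2.* Fix one choice. We first show that
$$\mathbb E\,\ell(g,\sigma)\ge\Lambda_j(2-\beta_g/\delta)-2.\tag{III.4}$$
This is trivial if $\beta_g\ge2\delta$. Otherwise, put $\ell_0=\lfloor\Lambda_j(2-\beta_g/\delta)\rfloor\le t_j$. Since $y(2-y)\le1$ for all $y$, we have $\ell_0\beta_g\le(1-8\delta)\Delta_j$. For large $T$, we also have $\ell_0\xi_j\le\delta\Delta_j$ and $\beta_g+\xi_j\le3\delta$.

Expose the injection one position at a time. Each image avoids $Z_g$ with conditional probability at least $1-\beta_g-\xi_j$. So each $i$, conditionally on the earlier ones, reaches length $\ell_0$ with probability at least
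$$(1-\beta_g-\xi_j)^{\ell_0}\ge\exp\Bigl(-\frac{(1-7\delta)\Delta_j}{1-3\delta}\Bigr)\ge e^{-(1-4\delta)\Delta_j}.$$
Here we used $1-y\ge e^{-y/(1-y)}$. All $B_j$ values of $i$ fail with probability at most $\exp(-e^{\delta\Delta_j})\le1/t_j$. Thus $\mathbb E\,\ell(g,\sigma)\ge\ell_0-1$, which proves (III.4).

The $DQ_j$ variables $\ell(g,\sigma)$ are independent and lie in $[0,t_j]$. By Hoeffding's inequality, the fixed choice violates the claim with probability at most $\exp(-2DQ_j/t_j^2)$. The number of choices is
$$|V_{j-1}|\bigl(|U_{j-1}|2^{M_j}\bigr)^D\le\exp\Bigl(D\Bigl(\frac{6x_j}\delta+x_j+\frac{3e^{x_j}}\delta\Bigr)\Bigr).$$
Since $Q_j\ge e^{2x_j}$ and $t_j\le3x_j/\delta$, a union bound proves Claim 2 for large $T$.

We have $2\sum_je^{-x_j}\le4/T<1$. So we can fix the injections so that the conclusions of Claims 1 and 2 hold at every level.

**Claim 3.** The VC dimension is at most $d$.

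*Proof of Claim 3.* Let $Y$ be shattered. We may assume that $|Y|>mG$. Let $Y^+$ consist of the last $mG$ atoms of $Y$ when they are ordered by layer, and put $Y^-=Y\setminus Y^+$. Let $j$ be the highest layer meeting $Y^-$.

The ranges containing $Y^+$ use at most $d$ different prefixes $v|_j$. Indeed, if an atom of $Y^+$ lies in a layer $i\ge j+G$, then $i^-\ge j$ and this atom displays $v|_j$. Otherwise, one of the layers $i\in\{j,\dots,j+G-1\}$ contains $m$ atoms of $Y^+$. Claim 1 then leaves fewer than $d$ possibilities for $v|_i$, and hence for $v|_j$.

Fix $v|_j$, and let $y_g$ be the number of atoms of $Y^-$ in copy $g$. A nonempty trace of a path on these atoms is determined by its last atom along the path. So copy $g$ has at most $y_g+1\le2^{y_g}(3/4)^{y_g-1}$ traces.

The ranges containing $Y^+$ shatter $Y^-$. Therefore
$$2^{|Y^-|}\le d\prod_{g=1}^D(y_g+1)\le d\,2^{|Y^-|}(3/4)^{|Y^-|-D}.$$
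It follows that $|Y|\le mG+D+\log_{4/3}d$, which is at most $d$ when $d$ is large.

**Claim 4.** The system is $(1-12\delta)$-evasive.

*Proof of Claim 4.* Let $|Z\cap A_j|\le b_j$ for all $j$. Choose $v\in V_J$ uniformly. In each copy, descend from the root, always moving to a child that adds as many atoms as possible without meeting $Z$. Break ties by a fixed rule. A child with $\ell=0$ is always available, so the resulting range $R$ avoids $Z$.

At level $j$, put $Z_g=\{z:(g,v|_{j^-},z)\in Z\cap A_j\}$. These sets and the nodes reached at level $j-1$ depend only on $v|_{j-1}$. Claim 2 therefore gives
$$\mathbb E\bigl[\,|R\cap A_j|\ \big|\ v|_{j-1}\bigr]\ge D\bigl(\Lambda_j(2-\beta/\delta)-3\bigr).$$
Since $v|_{j^-}$ is uniform, $\mathbb E\beta=|Z\cap A_j|/|A_j|\le\delta$. Hence $\mathbb E|R\cap A_j|\ge D(\Lambda_j-3)\ge D(1-9\delta)\Delta_j/\delta$. By (III.3),
$$\frac{\mathbb E|R\cap A_j|}{|A_j|}\ge\frac{(1-2\delta)(1-9\delta)}{1+\delta}\cdot\frac{d\Delta_j}{b_j}\ge(1-12\delta)\frac{d\Delta_j}{b_j}.$$
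This proves Claim 4.

Finally, $(1-12\delta)/\gamma\ge1-13\delta\ge1-\eta$. The theorem follows from Lemma III.3 and Claims 3 and 4. ∎

### E. Consequences for DP and Custom Ratios

Apply Theorem III.1 with $\varphi=1/2$, and note that $W(d+1)\le2W(d)\le2H_d$. Together with the two lower bounds, this answers the question in the introduction.

**Corollary III.1 (Optimal accuracy).** For every design and every $d\ge2$, we have $\varepsilon_d^*=\Theta(H_d)$ with absolute constants. Moreover, for every $\eta>0$ there is a constant $K$ such that, for every design and every $d\ge K$,
$$|\varepsilon_d^*-H_d|\le\eta H_d+K\,W(d).$$
Target-stratified sampling attains both upper bounds with probability at least $1/2$.

Under DP all weights equal $1/\lambda$, so $H_d=h(\lambda)/\lambda$. This is the classical rate. By Chebyshev's sum inequality, every design with $\lambda$ slots has $H_d\ge h(\lambda)/\lambda$. So for $d\ge2$, no custom ratio improves on DP by more than a constant factor in the worst case.

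**Corollary III.2 (Dependence on $\Gamma$).** For every $\eta\in(0,1)$ there is a constant $K$ such that the following hold.

1. For $\varepsilon,\varphi\in(0,1)$ and VC dimension at most $d$, where $d\ge1$, target-stratified sampling returns a fair $\varepsilon$-net with probability at least $1-\varphi$ whenever the design satisfies
$$\lambda\ge\frac\Gamma\varepsilon\Bigl((1+\eta)d\ln\frac1\varepsilon+K\Bigl(d+\ln\frac1\varphi\Bigr)\Bigr).$$
2. For every rational $\Gamma\ge1$, every $d\ge2$ and every $\varepsilon\le1/K$, there is a two-color range space of VC dimension at most $d$, with a target of shift $\Gamma$, in which every fair $\varepsilon$-net has more than $c_0\frac{d\Gamma}\varepsilon\ln\frac1\varepsilon$ points. If $d\ge K$, then $c_0$ can be replaced by $1-\eta$.

*Proof.* (1) The numbers $(w_s-w_{s+1})/w_1$ form a probability distribution on $s$ with mean $1/w_1=\lambda/\Gamma$. Also $h(s)\le d+d\ln(1+s/d)$. With $y=\lambda/(d\Gamma)$, Jensen's inequality gives
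$$H_d\le\frac{1+\ln(1+y)}y.$$
For $\zeta\in(0,1)$, the tangent bound for the logarithm gives $\ln(1+y)\le\ln\frac1{\zeta\varepsilon}+\zeta\varepsilon y$. We also have $W(s)\le s\Gamma/\lambda$. Theorem III.1, applied with $\zeta$, now yields
$$\operatorname{err}(S)\le2\zeta\varepsilon+\frac\Gamma\lambda\Bigl((1+\zeta)d\ln\frac1\varepsilon+O_\zeta\Bigl(d+\ln\frac1\varphi\Bigr)\Bigr).$$
Choose $\zeta<1/2$ with $(1+\zeta)/(1-2\zeta)<1+\eta$, and then choose $K$ large.

(2) As in [1], take $\mu=(\frac12,\frac12)$ and $\tau_1=\frac1{2\Gamma}$. Let $\kappa$ be $c_0$ or $1-\eta$, and put $\bar\lambda=\kappa\frac{d\Gamma}\varepsilon\ln\frac1\varepsilon$. The sizes that give integer quotas are the multiples of one positive integer. If that integer exceeds $\bar\lambda$, then $\mathcal R=\{X\}$ suffices. Otherwise, let $\lambda\in[\bar\lambda/2,\bar\lambda]$ be its largest multiple not exceeding $\bar\lambda$.

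For small $\varepsilon$ we have $\lambda_1/d=\lambda/(2d\Gamma)\ge1/\varepsilon$. Hence
$$H_d\ge\frac\Gamma\lambda h(\lambda_1)\ge\frac{d\Gamma}\lambda\ln\frac1\varepsilon\ge\frac\varepsilon\kappa,\qquad W(d)\le\frac{d\Gamma}\lambda\le\frac{H_d}{\ln(1/\varepsilon)}.$$
Theorem III.2, or Theorem III.3 applied with $\eta/2$, gives an instance in which no fair set of size $\lambda$ is an $\varepsilon$-net. Every smaller fair set extends to one of size $\lambda$, so it is not an $\varepsilon$-net either. Every larger fair set has more than $\bar\lambda$ points. ∎

**Remark III.1 ($\Gamma$ does not determine the accuracy).** Take two colors with $\lambda_1=1$ and $\mu_1\ge h(\lambda)/\lambda$. Then $w_1=\mu_1$ and all other weights are at most $1/\lambda$, so $\Gamma/\lambda\le H_d\le2\Gamma/\lambda$. For these designs the relation $\lambda=\Theta(\Gamma/\varepsilon)$, which is the order of the lower bound in [1], is exact. For the designs in Corollary III.2(2), it is too small by a factor of order $d\log(1/\varepsilon)$.

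**Remark III.2 (Errors at different scales add up).** Let $d,k\ge2$, and put
$$\lambda_c=d\,2^{2^c},\qquad\mu_c=\omega2^{-c}\lambda_c\qquad(c\in[k]),$$
where $\omega=\Theta(2^k/\lambda)$ is the normalizing constant. Any union of colors whose largest index is $c$ has quota $\Theta(\lambda_c)$ and proportion $\Theta(\mu_c)$. If we treat this union as one class, the classical $\varepsilon$-net theorem bounds the error inside it by
$$O\Bigl(\mu_c\frac d{\lambda_c}\log\frac{\lambda_c}d\Bigr)=O(\omega d).$$
So an ordinary $\varepsilon$-net lower bound, placed on any union of colors, gives at most $O(\omega d)$.

In contrast, each of the $k$ boundaries contributes $\Theta(\omega2^{-c})\cdot\Theta(d2^c)$ to (II.2) with $F=h$. By Corollary III.1,
$$\varepsilon_d^*=\Theta(k\omega d)=\Theta\Bigl(\frac d\lambda\log\frac\lambda d\,\log\log\frac\lambda d\Bigr).$$

## IV. Conclusion

In VC dimension at least two, the worst-case accuracy of a fair summary with positive integer quotas is given, within constant factors, by a harmonic sum of its sorted weights. The analysis in [1] can be sharpened to this sum. Their sampling rule cannot then be improved by more than a constant factor in the worst case, for any target, even by a method that inspects all ranges. When $d$ is large and the $d$ largest weights contribute little, its leading constant is asymptotically optimal as well.

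Two questions remain open. The first is whether the addition of errors in Remark III.2 also occurs for boxes or halfspaces in a fixed dimension. The second is to find the leading constant when $W(d)$ is comparable to $H_d$.
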